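\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\title{\bf Mean Growth Rates of All Integer Orders Do Not Determine the Almost Sure Stability of Positive Switched Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether the growth rates of the $p$th means, $p=1,2,\dotsc$, of a linear system with independent and identically distributed switching determine its almost sure stability. We consider distributions supported on compact sets of entrywise positive $d\times d$ matrices. For these, each rate is given by the spectral radius of an explicit matrix, and for $d=1$ the answer is yes. We prove that for every $d\geq2$ the answer is no, even among absolutely continuous distributions. First we show that any distribution in the class can be modified on an event of arbitrarily small probability so that all the integer rates take fixed values while the Lyapunov exponent runs through a half-line. The rates can also be moved independently of each other, within stretched exponentially small margins. Then we construct systems whose integer rates are exactly those of a scalar system and whose Lyapunov exponent has the opposite sign. Thus the replica method can fail for products of positive $2\times2$ matrices, without a phase transition. All the distributions constructed have infinite support.
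\end{abstract}

\section{Introduction}

Let $A_0,A_1,\dotsc$ be independent random $d\times d$ matrices with a common distribution $\mu$ of compact support, and consider the switched linear system
\begin{equation*}
\Sigma_\mu : x(k+1)=A_kx(k).
\end{equation*}
Its sample paths grow at a rate given by the top Lyapunov exponent $\gamma_\mu$ \cite{FK}, which is hard to compute \cite{TB}. The growth rate $\rho_{p,\mu}$ of $E[\norm{x(k)}^p]^{1/p}$, called the $p$-radius, is much more accessible. Extending a result of Protasov \cite{Protasov}, Ogura and Martin \cite{OM13} showed that
\begin{equation}\label{eq:kron}
\rho_{p,\mu}^p=\rho(E[A^{\otimes p}])
\end{equation}
for every even $p$, and for every positive integer $p$ if the matrices leave a proper cone invariant.

In \cite{OMcdc} the same authors characterized $p$th mean stability by homogeneous Lyapunov functions and placed it between two extremes: almost sure stability at $p\to0$, and stability under arbitrary switching at $p\to\infty$. By their limit formula, developed in \cite{OM14} and freed of its assumptions by Morris \cite{Morris}, the computable numbers \eqref{eq:kron} determine the second extreme. We ask whether they also determine the first, whose difficulty is the reason for turning to mean stability at all.

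In statistical physics a positive answer is the premise of the {\it replica method}. There one computes \eqref{eq:kron} at the integers, continues the result analytically in $p$, and reads off $\gamma_\mu$ at $p=0$; see \cite{BGHLM,CPV} for products of random matrices. The usual objections are that the moments may grow too fast to have a unique continuation \cite{vHP}, and that $p\mapsto\rho_{p,\mu}$ may have a point of nonanalyticity, that is, a phase transition. Neither applies to an absolutely continuous distribution on a compact set of positive matrices. For such a distribution $\rho_{p,\mu}$ is bounded, and it is real analytic in $p>0$ \cite{GL,Hautecoeur}. There are also results in the positive direction. For positive scalars the numbers \eqref{eq:kron} determine $\mu$. For irreducible finite families, a few even radii detect the degenerate case in which the nonzero products all grow at one rate \cite{PV,FLS}.

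We show that the answer is nevertheless negative in every dimension $d\geq2$, within the class of absolutely continuous distributions on compact sets of positive matrices. Arbitrarily close to any such distribution, in total variation, there is a family of them that share all their integer radii and whose Lyapunov exponents fill a half-line (Theorem~\ref{thm:main}). The integer radii can even be exactly those of a positive scalar system. The replica method then has a unique continuation at its disposal, and it can declare stable a system that diverges almost surely (Theorem~\ref{thm:replica}). Finally, if large matrices are allowed with small probability, one and the same sequence of radii occurs near every positive system with matrices of norm at most one (Theorem~\ref{thm:universal}). Our distributions have infinite support, and we make no claim about systems with finitely many modes.

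The closest flexibility result known to us is due to Kucherenko and Quas \cite{KQ}, who realize very general convex functions as pressure functions of continuous potentials on shift spaces. Ma and Pollicott \cite{MP} study the restrictions that appear for H\"older potentials. Here the only freedom is the one-step distribution of a matrix of fixed size, and infinitely many spectral radii have to be matched exactly. We do this by constructing a planar system whose Lyapunov functions of all degrees are explicit, and proving that none of them can be approximated by linear combinations of the others. By duality, each $p$-radius can then be adjusted separately.

The paper proceeds as follows. Section~\ref{sec:review} recalls the stability notions involved. Section~\ref{sec:main} states the main theorems and reduces them to one proposition. Section~\ref{sec:model} constructs the planar system, and Section~\ref{sec:indep} proves the independence of its Lyapunov functions. Section~\ref{sec:realize} proves the proposition.

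\subsection{Mathematical Preliminaries}

We write $\norm{\cdot}$ for the $\ell^1$-norm on $\mathbb{R}^d$ and for the induced matrix norm, and $\rho(\cdot)$ for the spectral radius. A matrix is called positive if all its entries are strictly positive. Let $\mathcal P_d$ be the set of probability distributions whose support is a compact set of positive $d\times d$ matrices. Absolute continuity refers to Lebesgue measure on $\mathbb{R}^{d\times d}$. The letters $c$ and $C$ denote positive constants that may change from line to line. We put
\begin{equation*}
\tau_n=\exp(-n^{0.995}),\qquad \omega_n=\exp(-n^{0.99}).
\end{equation*}
No attempt is made to optimize the numerical exponents in this paper.

We need three classical tools. The first is Markov's inequality.

\begin{lemma}\label{lem:markov}
Let $\Delta\subset[0,1]^2$ be a compact convex set containing a disc of radius $r$. Every polynomial $u$ of degree at most $N$, where $N\geq1$, satisfies
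\begin{equation*}
\sup_\Delta\norm{\nabla u}\leq CN^2\sup_\Delta|u|,\qquad
\sup_\Delta|u|\leq CN^4\int_\Delta|u(y)|\,dy,
\end{equation*}
where $C$ depends only on $r$.
\end{lemma}
\begin{proof}
For the first inequality see \cite{Wilhelmsen}. It shows that $|u|\geq\frac12\sup_\Delta|u|$ on the copy of $\Delta$ obtained by shrinking it by a factor $cN^{-2}$ toward a maximum point. This gives the second inequality.
\end{proof}

The second is the Chebyshev filter. Let $T_k$ be the Chebyshev polynomial of degree $k\geq1$, and for $0<\delta\leq1$ define
\begin{equation*}
N_{k,\delta}(x)=T_k(1+\delta^2-x^2)/T_k(1+\delta^2).
\end{equation*}
The next lemma follows from $T_k(1+\delta^2)\geq\frac12(1+\delta)^k$ and the elementary properties of $T_k$.

\begin{lemma}\label{lem:needle}
The polynomial $N_{k,\delta}$ has degree $2k$, and $N_{k,\delta}(0)=1$. Its modulus is at most $1$ for $|x|\leq1$, and at most $2e^{-k\delta/2}$ for $\delta\leq|x|\leq1$. The moduli of its coefficients add up to at most $C^k$, with an absolute constant $C$.
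\end{lemma}

The third is the Poincar\'e--Miranda theorem in countably many variables.

\begin{lemma}\label{lem:miranda}
Let $F_0,F_1,\dotsc$ be continuous real functions on a product $\prod_i[a_i,b_i]$ of nondegenerate compact intervals. If $F_i(s)\leq0$ whenever $s_i=a_i$, and $F_i(s)\geq0$ whenever $s_i=b_i$, then the $F_i$ have a common zero.
\end{lemma}
\begin{proof}
Replace each $s_i$ by the point of $[a_i,b_i]$ nearest to $s_i-F_i(s)$. This map has a fixed point by the Schauder--Tychonoff theorem, and the sign conditions force every $F_i$ to vanish there.
\end{proof}

\section{Mean Stability and Almost Sure Stability}\label{sec:review}

This section collects the facts about positive systems that will be used.

\begin{definition}
For $\mu\in\mathcal P_d$ and $p>0$, the {\it $p$-radius} and the {\it Lyapunov exponent} of $\mu$ are
\begin{equation*}
\rho_{p,\mu}=\lim_{k\to\infty}E[\norm{A_k\dotsm A_1}^p]^{1/pk},\qquad
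\gamma_\mu=\lim_{k\to\infty}\frac1kE[\log\norm{A_k\dotsm A_1}].
\end{equation*}
\end{definition}

The system $\Sigma_\mu$ is {\it $p$th mean stable}, meaning that $E[\norm{x(k)}^p]$ decays exponentially, if and only if $\rho_{p,\mu}<1$. If $\gamma_\mu<0$, then $x(k)\to0$ almost surely for every initial state. If $\gamma_\mu>0$, then $\norm{x(k)}\to\infty$ almost surely for every nonzero nonnegative initial state \cite{FK}. In these two cases we call the system {\it almost surely stable} and {\it almost surely divergent}. Both limits in the definition are infima over $k$, and exchanging infima gives $\gamma_\mu=\lim_{p\to0}\log\rho_{p,\mu}$.

It is convenient to allow finite measures $\sigma$ of any total mass, supported on compact sets of positive matrices. For an integer $n\geq1$ put
\begin{equation*}
\Lambda_n(\sigma)=\lim_{k\to\infty}\Bigl(\int\norm{A_k\dotsm A_1}^n\,d\sigma(A_1)\dotsm d\sigma(A_k)\Bigr)^{1/k}
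=\rho\Bigl(\int A^{\otimes n}\,d\sigma(A)\Bigr).
\end{equation*}
The second equality is \eqref{eq:kron}. Thus $\Lambda_n(t\sigma)=t\Lambda_n(\sigma)$ for $t>0$, and $\Lambda_n$ is weakly continuous on the measures supported in a fixed compact set. It can be estimated with homogeneous Lyapunov functions, as in \cite{OMcdc}.

\begin{lemma}\label{lem:compare}
Let $K\subset\mathbb{R}^d_+$ be a closed cone with nonempty interior that is left invariant by $\supp\sigma$. Let $V$ be a continuous function with $\norm{x}^n\leq V(x)\leq C\norm{x}^n$ on $K$. If $\int V(Ax)\,d\sigma(A)\leq zV(x)$ on $K$, then $\Lambda_n(\sigma)\leq z$. The same holds with both of these inequalities reversed.
\end{lemma}
\begin{proof}
Iterate the inequality, starting from a vector $x\in K$ with positive entries. For this $x$, the numbers $\norm{Xx}$ and $\norm{X}$ are comparable, uniformly over nonnegative matrices $X$.
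\end{proof}

\begin{lemma}\label{lem:cont}
The Lyapunov exponent is weakly continuous on the distributions supported in a fixed compact set of positive matrices.
\end{lemma}
\begin{proof}
Let $c$ be the ratio of the smallest to the largest entry occurring in the set. Every column sum of a product $X$ of matrices from the set is at least $c\norm{X}$. Hence $c\norm{X}\norm{Y}\leq\norm{XY}\leq\norm{X}\norm{Y}$ for any two such products. It follows that the weakly continuous function $k^{-1}E[\log\norm{A_k\dotsm A_1}]$ is within $k^{-1}|\log c|$ of $\gamma_\mu$.
\end{proof}

The next example shows why we insist on $d\geq2$ and on positivity.

\begin{example}
Let $\zeta$ be a nonconstant random variable with distribution in $\mathcal P_1$. Its radii give the moments $E[\zeta^p]$, which determine its distribution by the Weierstrass approximation theorem. On the other hand, for $\exp E[\log\zeta]<t\leq E[\zeta]$, the matrix $\diag(\zeta,t)$ has $p$-radius $\max(E[\zeta^p]^{1/p},t)$ and Lyapunov exponent $\log t$. So for reducible systems the integer radii miss the exponent for a trivial reason, namely a corner in $p\mapsto\rho_{p,\mu}$.
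\end{example}

\section{Systems with Prescribed Growth Rates}\label{sec:main}

This section shows that the integer radii and the Lyapunov exponent can be assigned independently. The following is the main result of the paper.

\begin{theorem}\label{thm:main}
Let $d\geq2$, $\mu\in\mathcal P_d$, $\gamma_*<\gamma_\mu$, and $\epsilon_0\in(0,1)$. Then there exist $\epsilon\in(0,\epsilon_0)$, $\kappa>0$, and positive numbers $r_1,r_2,\dotsc$ with the following property. For every real $\gamma\leq\gamma_*$ and every real sequence $(\delta_p)$ with $|\delta_p|\leq\kappa\tau_p$, there is an absolutely continuous $\nu\in\mathcal P_d$ such that $\mu'=(1-\epsilon)\mu+\epsilon\nu$ satisfies
\begin{equation*}
\gamma_{\mu'}=\gamma,\qquad
\rho_{p,\mu'}^p=(1+\delta_p)\,r_p^p\quad(p=1,2,\dotsc).
\end{equation*}
The matrices in $\supp\nu$ have norm at most twice the largest norm in $\supp\mu$.
\end{theorem}

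Note that $\mu'$ is absolutely continuous if $\mu$ is. Taking $\delta_p=0$ and two values of $\gamma$ of opposite signs answers the question of the introduction.

\begin{corollary}
Let $d\geq2$, and let $\mu\in\mathcal P_d$ be absolutely continuous with $\gamma_\mu>0$. Every total variation neighborhood of $\mu$ contains two absolutely continuous distributions in $\mathcal P_d$ that have the same $p$-radius for every positive integer $p$, one almost surely stable and the other almost surely divergent.
\end{corollary}

The mean stability of one order is not determined by the radii of the other orders either. To see this, take $\delta_q=\pm\kappa\tau_q$ and $\delta_p=0$ for $p\neq q$, and divide all matrices by $r_q$.

\begin{corollary}
Let $d\geq2$ and let $q$ be a positive integer. There are two absolutely continuous distributions in $\mathcal P_d$, with the same Lyapunov exponent and the same $p$-radius for every positive integer $p\neq q$, exactly one of which is $q$th mean stable.
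\end{corollary}

The next theorem concerns the replica method.

\begin{theorem}\label{thm:replica}
For every $L>0$ there is a random variable $\zeta$, with values in a compact subset of $(0,\infty)$ and with $E[\log\zeta]=-L$, such that the following holds. For every $d\geq2$ and every real $\gamma\leq L$, there is an absolutely continuous $\mu\in\mathcal P_d$ with
\begin{equation*}
\gamma_\mu=\gamma,\qquad \rho(E_\mu[A^{\otimes p}])=E[\zeta^p]\quad(p=1,2,\dotsc).
\end{equation*}
\end{theorem}

\begin{remark}
By Carlson's theorem, $p\mapsto E[\zeta^p]$ is the only analytic function on $\operatorname{Re}p>0$ that is $O(C^{\operatorname{Re}p})$ for some $C$ and takes these values at the integers. Its logarithmic derivative at $0$ is $-L$. So the replica method predicts the exponent $-L$ for all the systems in Theorem~\ref{thm:replica}, including the one whose exponent is $L$.
\end{remark}

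If rare large matrices are allowed, the radii can be made independent of the original system.

\begin{theorem}\label{thm:universal}
For every $\epsilon\in(0,1)$ there is a sequence $(r_p)$ with the following property. For every $d\geq2$ and every $\mu\in\mathcal P_d$ supported on matrices of norm at most $1$, there is an absolutely continuous $\nu_\epsilon\in\mathcal P_d$, supported on matrices of norm $O(1/\epsilon)$, such that $\mu_\epsilon=(1-\epsilon)\mu+\epsilon\nu_\epsilon$ has $p$-radius $r_p$ for every positive integer $p$. For fixed $\mu$, the $\nu_\epsilon$ can be chosen so that $\gamma_{\mu_\epsilon}\to\gamma_\mu$ as $\epsilon\to0$.
\end{theorem}

All three theorems follow from one proposition. For $0<a\leq1/(4d)$ define the cone
\begin{equation*}
K_a=\{x\in\mathbb{R}^d_+ : x_1\geq a\norm{x}\}.
\end{equation*}
Call a finite measure, possibly zero, {\it $a$-admissible} if its support is a compact set of positive matrices that leave $K_a$ invariant. Every $\mu\in\mathcal P_d$ is $a$-admissible for all small $a$. Let $U$ be a random matrix whose entries are independent and uniform on $[1/(2d),1/d]$. Its column sums lie in $[1/2,1]$, and it maps $\mathbb{R}^d_+$ into $K_a$. Let $\Xi=\prod_{n\geq1}[-1,1]$, with the product topology.

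\begin{proposition}\label{prop:realize}
Let $d\geq2$, and let $\mu_0$ be an $a$-admissible measure supported on matrices of norm at most $2/3$. Then there exist a bounded sequence of positive numbers $z_n$, a constant $c_*>0$, and a weakly continuous family $\{\nu_\xi\}_{\xi\in\Xi}$ of absolutely continuous distributions in $\mathcal P_d$ with the following properties.
\begin{enumerate}
\item All the $\nu_\xi$ are supported in one compact set of positive matrices, which depends only on $a$ and $d$. The matrices in this set have column sums in $[e^{-2},4/3]$.
\item Let $\eta$ be an $a$-admissible measure with $\int\norm{A}^n\,d\eta\leq c_*\tau_n$ for all $n\geq1$. Then for every $n\geq1$,
\begin{equation*}
\Lambda_n(\mu_0+\nu_\xi+\eta)
\begin{cases}
\leq z_n-c_*\tau_n&\text{if }\xi_n=-1,\\
\geq z_n+c_*\tau_n&\text{if }\xi_n=1.
\end{cases}
\end{equation*}
\item If $\mu_0=0$, then $z_n=E[\zeta_0^n]$ for a random variable $\zeta_0$ with values in $[e^{-2},1]$, and neither $\zeta_0$ nor $c_*$ depends on $a$ or $d$.
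\end{enumerate}
\end{proposition}

Its proof occupies Sections~\ref{sec:model}--\ref{sec:realize}. We first deduce the theorems.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After multiplying all matrices by a constant, we may assume that the largest norm in $\supp\mu$ is $2/3$. Choose $a$ so that $\mu$ is $a$-admissible, and apply Proposition~\ref{prop:realize} to the measure $\mu_0=M\mu$, where $M$ is large. Choose $b\in(0,1]$ with $b2^{-n}\leq c_*\tau_n$ for all $n\geq1$. For $0<t\leq1/2$ let $\eta_t$ be the distribution of $tU$, and put
\begin{equation*}
\mu_{\xi,t}=S^{-1}(M\mu+\nu_\xi+b\eta_t),\qquad S=M+1+b.
\end{equation*}
This distribution has the form $(1-\epsilon)\mu+\epsilon\nu$ with $\epsilon=(1+b)/S\leq2/M$. Here $\nu\in\mathcal P_d$ is absolutely continuous and is supported on matrices of norm at most $4/3$.

The distributions $\mu_{\xi,1/2}$ are supported in a compact set of positive matrices that does not depend on $M$. By Lemma~\ref{lem:cont} we can therefore fix $M$ so large that $\epsilon<\epsilon_0$ and $\gamma_{\mu_{\xi,1/2}}\geq\gamma_*$ for all $\xi$. Scalar factors can be taken out of a product, so
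\begin{equation*}
\gamma_{\mu_{\xi,t}}=\gamma_{\mu_{\xi,1/2}}+(b/S)\log(2t)\leq\log(4/3)+(b/S)\log(2t).
\end{equation*}
Hence, given $\gamma\leq\gamma_*$, there is $t_0\in(0,1/2)$ such that $\gamma_{\mu_{\xi,t_0}}\leq\gamma$ for all $\xi$.

Let $z_n'$ be any numbers with $|z_n'-z_n|\leq c_*\tau_n$. On $[t_0,1/2]\times\Xi$ consider the continuous functions
\begin{equation*}
F_0=\gamma_{\mu_{\xi,t}}-\gamma,\qquad F_n=S\Lambda_n(\mu_{\xi,t})-z_n'\quad(n\geq1).
\end{equation*}
They satisfy the sign conditions of Lemma~\ref{lem:miranda}, so they have a common zero. At this zero the Lyapunov exponent is $\gamma$, and $\Lambda_n(\mu_{\xi,t})=z_n'/S$ for every $n$. It remains to take $r_n^n=z_n/S$, $\kappa=c_*/\sup_nz_n$, and $z_n'=(1+\delta_n)z_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:replica}]
Repeat the preceding argument with $M=0$ and $a=1/(4d)$. The number $b$ can be chosen independently of $d$. All matrices in $\supp\mu_{\xi,1/2}$ have column sums at least $e^{-2}$, so every exponent $\gamma\leq-2$ can be reached.

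Let $\zeta_1$ equal $\zeta_0$ with probability $1/S$ and a constant $t_1\in(0,1/2]$ with probability $b/S$. Choose $t_1$ so that $E[\log\zeta_1]=-2L-2$. The targets $z_n'=z_n+bt_1^n$ are allowed, and $z_n'/S=E[\zeta_1^n]$. Now multiply $\zeta_1$ and all the matrices by $e^{L+2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Choose $a$ so that $\mu$ is $a$-admissible, and apply Proposition~\ref{prop:realize} with $\mu_0=0$. Fix an absolute constant $b>0$ with $b^n\leq c_*\tau_n$ for all $n\geq1$. Let $\eta$ be $(1-\epsilon)/\epsilon$ times the distribution of $b\epsilon A$, where $A$ follows $\mu$. Then $\int\norm{A}^n\,d\eta\leq b^n$. By Lemma~\ref{lem:miranda} there is $\xi$ such that $\Lambda_n(\nu_\xi+\eta)=z_n$ for all $n$.

Divide the matrices of the probability distribution $\epsilon(\nu_\xi+\eta)$ by $b\epsilon$. The result $\mu_\epsilon$ has the required form, and $\Lambda_n(\mu_\epsilon)=\epsilon(b\epsilon)^{-n}z_n$ depends on neither $\mu$ nor $d$. Its Lyapunov exponent is that of $(1-\epsilon)\mu+\epsilon\nu_\xi$ plus $\epsilon\log(1/(b\epsilon))$. This tends to $\gamma_\mu$ by Lemma~\ref{lem:cont}.
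\end{proof}

\section{A Solvable Planar System}\label{sec:model}

This section constructs a planar system whose homogeneous Lyapunov functions are explicit. At each step the system either applies a random multiple of $D=\diag(1,1/2)$ or resets the direction of the state. The weight $w_n$ of the first kind of step in the $n$th moment is made to oscillate with $n$. The next lemma shows that such an oscillation is compatible with nonnegative probabilities.

\begin{lemma}\label{lem:densities}
There exist a probability density $g$ on $(0,2]$, a function $h\geq0$ that vanishes outside $(0,1]$, and a constant $\theta>0$ such that:
\begin{enumerate}
\item $g(s)\geq c\exp(-s^{-19})$ and $h(s')\leq g(s)/4$ whenever $0<s\leq2$ and $s'\leq s$;
\item the numbers
\begin{equation*}
\lambda_n=\int_0^2e^{-ns}g(s)\,ds,\qquad w_n=\frac1{\lambda_n}\int_0^1e^{-ns}h(s)\,ds\qquad(n\geq0)
\end{equation*}
satisfy $\lambda_n\geq c\exp(-n^{0.95})$, $0\leq w_n\leq1/4$, and
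\begin{equation}\label{eq:w}
w_n=\theta+\theta^2\exp(-n^{0.2})\cos(n^{0.56})+O(e^{-n/2}).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g_0$ be the one-sided stable density with Laplace transform $\exp(-z^{0.95})$. It is continuous and positive on $(0,\infty)$, and by \cite[Section~2.5]{Zolotarev},
\begin{equation*}
g_0(s)\sim cs^{-10.5}e^{-\psi(s)}\quad(s\to0),\qquad
\psi(s)=\sup_{r>0}(r^{0.95}-rs)=0.05\,(0.95/s)^{19}.
\end{equation*}
The function $s^{-10.5}e^{-\psi(s)}$ is increasing near $0$. Therefore
\begin{equation}\label{eq:g0}
e^{-\psi(s)}\leq Cg_0(s),\qquad g_0(s')\leq Cg_0(s)\qquad(0<s'\leq s\leq2).
\end{equation}

Consider $\varphi(z)=\exp(-z^{0.95}-z^{0.2})\cos(z^{0.56})$ on $\operatorname{Re}z>0$. Write $z=r(1+iu)$ with $r\geq1$, and put $q(u)=\min(u^2,|u|^{0.95})$. For $0<\alpha<1$ the function $\operatorname{Re}(1+iu)^\alpha$ is strictly increasing in $|u|$. Together with its behavior at $0$ and at infinity, this gives a constant $c_0>0$ such that
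\begin{equation*}
\operatorname{Re}z^{0.95}\geq r^{0.95}(1+2c_0q(u)),\qquad \operatorname{Re}z^{0.2}\geq r^{0.2}.
\end{equation*}
Moreover, by Young's inequality, applied separately for $|u|\leq1$ and $|u|>1$,
\begin{equation*}
|\operatorname{Im}z^{0.56}|\leq Cr^{0.56}\min(|u|,|u|^{0.56})\leq c_0r^{0.95}q(u)+Cr^{0.17}.
\end{equation*}
Since $0.17<0.2$, it follows that $|\varphi(z)|\leq C\exp(-r^{0.95}-r^{0.2}/2-c_0q(u))$.

The inverse Laplace transform $g_1$ of $\varphi$ is real and can be computed on any line $\operatorname{Re}z=r\geq1$. Hence
\begin{equation*}
|g_1(s)|\leq C\inf_{r\geq1}\exp(rs-r^{0.95}).
\end{equation*}
So $g_1$ vanishes for $s\leq0$, and $|g_1(s)|\leq Ce^s$ for all $s$. By Fourier inversion its Laplace transform at $n\geq2$ is $\varphi(n)$. For $0<s\leq0.95$ the infimum equals $e^{-\psi(s)}$, so \eqref{eq:g0} gives $|g_1|\leq Cg_0$ on $(0,1]$.

Let $Z=\int_0^2g_0$. Define $g=g_0/Z$ on $(0,2]$ and $h=\theta(g_0+\theta g_1)/Z$ on $(0,1]$. If $\theta$ is small, then $h\geq0$ and the first claim follows from \eqref{eq:g0}. In particular $0\leq w_n\leq1/4$. Finally,
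\begin{equation*}
Z\lambda_n=\exp(-n^{0.95})+O(e^{-2n}),\qquad
Z\lambda_nw_n=\theta\exp(-n^{0.95})+\theta^2\varphi(n)+O(e^{-n}),
\end{equation*}
which proves the second claim.
\end{proof}

We next define the distribution of the resets. Put
\begin{equation*}
y(s,b)=e^{-s}(1-b,b),\qquad \Omega=\{y(s,b):0<s\leq2,\ 0\leq b\leq1/2\},
\end{equation*}
and define a measure $\beta$ on the trapezoid $\Omega$ by
\begin{equation}\label{eq:beta}
\int u\,d\beta=2\int_0^{1/2}\!\!\int_0^2\bigl[g(s)u(y(s,b))-h(s)u(Dy(s,b))\bigr]\,ds\,db.
\end{equation}
We have $Dy(s,b)=y(s+\log(1+b'),b')$ with $b'=b/(2-b)$. So in the coordinates $(s,b)$ the density of $\beta$ is
\begin{equation}\label{eq:betalower}
2g(s)-\frac{4h(s-\log(1+b))}{(1+b)^2}\,1_{\{b\leq1/3\}}\geq g(s),
\end{equation}
by Lemma~\ref{lem:densities}. Thus $\beta$ is a positive measure, of total mass $1-\int h$.

For $n\geq0$ define the homogeneous polynomial
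\begin{equation*}
W_n(y)=\sum_{i=0}^\infty w_n^i\,(y_1+2^{-i}y_2)^n.
\end{equation*}
On $\mathbb{R}^2_+$ it satisfies $\norm{y}^n\leq W_n(y)\leq2\norm{y}^n$. Also,
\begin{equation}\label{eq:W}
W_n(y)-w_nW_n(Dy)=(y_1+y_2)^n,\qquad \int W_n\,d\beta=\lambda_n.
\end{equation}
The first identity is immediate, and the second follows from it and \eqref{eq:beta}.

Now let the random matrix $A$ equal $e^{-s}D$ with weight $h(s)\,ds$, and $y\,[1\ \ 1]$ with weight $d\beta(y)$. By \eqref{eq:W},
\begin{equation}\label{eq:eigen}
E[W_n(Ax)]=\lambda_nw_nW_n(Dx)+\lambda_n(x_1+x_2)^n=\lambda_nW_n(x).
\end{equation}
Hence this system has the same integer radii as the scalar $\zeta_0=e^{-s}$, where $s$ has density $g$. Moreover, \eqref{eq:eigen} is unaffected by any change of $\beta$ that preserves $\int W_n\,d\beta$.

\section{Independence of the Lyapunov Functions}\label{sec:indep}

This section shows that the integrals $\int W_n\,d\beta$ can be changed one at a time. For the monomials on an interval this is impossible, by M\"untz's theorem. It is at this point that the second dimension is used.

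\begin{theorem}\label{thm:indep}
For each $n\geq0$ let $v_n$ be a positive continuous function on $\Omega$ that is homogeneous of degree $n$. Assume that $|v_n-W_n|\leq C(3/4)^n$ on $\Omega$. Then there exist measurable functions $f_n$ on $\Omega$ and a constant $C'$ such that, for all $j,n\geq0$,
\begin{equation*}
|f_n|\leq C'/\omega_n,\qquad
\int v_jf_n\,d\beta=\begin{cases}1&\text{if }j=n,\\0&\text{if }j\neq n.\end{cases}
\end{equation*}
\end{theorem}

The main step is the next lemma. We evaluate a series near the point where a given term is the largest, an idea taken from the Wiman--Valiron method \cite{Hayman}. We then remove the competing terms with a differential operator that multiplies the $n$th term by a function of $n$ and $w_n$. Because $w_n$ oscillates, an operator of order $O(m^{0.98})$ is enough to isolate the $m$th term.

\begin{lemma}\label{lem:key}
Let $m$ be sufficiently large. If $u=\sum_nc_nW_n$ is a finite sum with $|c_n|\omega_n\leq1$ for all $n$ and $|c_m|\omega_m=1$, then
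\begin{equation*}
\int|u|\,d\beta\geq\exp(m^{0.99}/200).
\end{equation*}
\end{lemma}
\begin{proof}
All constants below are independent of $m$ and $u$.

{\it Step 1: The largest term.}
Put $s_m=0.99\,m^{-0.01}$, $t=e^{-s_m}$, and $F(x)=x^{0.99}-s_mx$. Then $|c_n|t^n\leq e^{F(n)}$, with equality for $n=m$. The function $F$ is concave, and its maximum is $F(m)=m^{0.99}/100$. From its second derivative we obtain
\begin{equation}\label{eq:gauss}
F(n)\leq F(m)-c(n-m)^2m^{-1.01}\qquad(0\leq n\leq2m).
\end{equation}
By concavity, $F(n)\leq F(m)-c(n-m)m^{-0.01}$ for $n>2m$.

The set $\Delta=\{y\in\Omega:\norm{y}\leq t\}$ is a closed trapezoid containing the point $(t,0)$ and a disc of fixed radius. On $\Delta$ we have $W_n\leq2t^n$. Hence the polynomial $u_0=\sum_{n\leq2m}c_nW_n$ satisfies
\begin{equation}\label{eq:tail}
\sup_\Delta|u-u_0|\leq\exp(F(m)-cm^{0.99}).
\end{equation}

{\it Step 2: Two filters.}
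By \eqref{eq:w} we have $|w_n-\theta|\leq C\exp(-n^{0.2})$ for all $n\geq0$. Also $m^{0.2}-n^{0.2}\leq|n-m|m^{-0.8}$. So for a small constant $\varrho>0$, the affine function $X(w)=\varrho\exp(m^{0.2})(w-w_m)$ satisfies
\begin{equation}\label{eq:X}
|X(w_n)|\leq\exp(|n-m|m^{-0.8}-1)\qquad(n\geq0).
\end{equation}
In the window $|n-m|\leq m^{0.44}$, formula \eqref{eq:w} gives more precisely
\begin{equation*}
X(w_n)=\varrho\theta^2\bigl(\cos(n^{0.56})-\cos(m^{0.56})\bigr)+O(m^{-0.36}).
\end{equation*}
Let $B$ be the set of integers $n\neq m$ in this window for which $|X(w_n)|\leq m^{-0.06}$. In the window, $n^{0.56}$ runs through an interval of bounded length in steps of at least $cm^{-0.44}$. The points of that interval at which the cosine is within $O(m^{-0.06})$ of a given value lie in a bounded number of intervals of length $O(m^{-0.03})$. Therefore $B$ has at most $Cm^{0.41}$ elements.

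With $k=\lceil m^{0.48}\rceil$ and $l=\lceil m^{0.98}\rceil$, define the polynomials
\begin{equation*}
Q(w)=N_{k,m^{-0.06}}(X(w)),\qquad
R(x)=N_{l,m^{-0.56}}\Bigl(\frac{x-m}{m}\Bigr)\prod_{j\in B}\frac{x-j}{m-j}.
\end{equation*}
Then $Q(w_m)=R(m)=1$. We claim that
\begin{equation}\label{eq:filter}
|R(n)Q(w_n)|\leq\exp\bigl(-m^{0.42}/3+C|n-m|m^{-0.32}\bigr)\qquad(0\leq n\leq2m,\ n\neq m).
\end{equation}
For $n\in B$ the left side is zero. For the other $n$, the product over $B$ has modulus at most $\exp(Cm^{0.41}\log m)$, and we apply Lemma~\ref{lem:needle} in two cases.

If $n$ is in the window, then $m^{-0.06}<|X(w_n)|\leq1$. So $|Q(w_n)|\leq2\exp(-m^{0.42}/2)$, while the first factor of $R(n)$ has modulus at most $1$.

If $n$ is outside the window, then the first factor of $R(n)$ has modulus at most $2\exp(-m^{0.42}/2)$. By \eqref{eq:X}, $|Q(w_n)|\leq1$ if $|n-m|\leq m^{0.8}$. If $|n-m|>m^{0.8}$, then
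\begin{equation*}
|Q(w_n)|\leq C^k\exp(2k|n-m|m^{-0.8})\leq\exp(C|n-m|m^{-0.32}).
\end{equation*}
This proves \eqref{eq:filter}.

{\it Step 3: A differential operator that realizes the filters.}
Write $(n)_{2k}=n(n-1)\dotsm(n-2k+1)$. From the definition of $W_n$,
\begin{equation*}
\partial_1^{2k-j}\partial_2^jW_n(t,0)=\frac{(n)_{2k}\,t^{n-2k}}{1-2^{-j}w_n}\qquad(0\leq j\leq2k).
\end{equation*}
Let $\Pi(w)=\prod_{j=0}^{2k}(1-2^{-j}w)$, and note that $1/2\leq\Pi(w_n)\leq1$. Since $Q$ has degree $2k$, there is a partial fraction expansion
\begin{equation*}
\frac{Q(w)}{\Pi(w)}=\sum_{j=0}^{2k}\frac{a_j}{1-2^{-j}w},\qquad
a_j=\frac{Q(2^j)}{\prod_{i\neq j}(1-2^{j-i})}.
\end{equation*}
The Euler operator $\mathcal E=y_1\partial_1+y_2\partial_2$ satisfies $\mathcal EW_n=nW_n$. Hence
\begin{equation}\label{eq:Phi}
\Phi:=\sum_{j=0}^{2k}a_j\bigl[\partial_1^{2k-j}\partial_2^jR(\mathcal E)u_0\bigr](t,0)
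=\sum_{n=0}^{2m}c_n\,(n)_{2k}\,t^{n-2k}\,\frac{R(n)Q(w_n)}{\Pi(w_n)}.
\end{equation}

In the last sum, the term $n=m$ has modulus at least $(m)_{2k}t^{-2k}e^{F(m)}\geq e^{F(m)}$. We have $0\leq(n)_{2k}/(m)_{2k}\leq\exp(4k|n-m|/m)$. So by \eqref{eq:gauss} and \eqref{eq:filter}, the ratio of any other term to the term $n=m$ has modulus at most
\begin{equation*}
2\exp\bigl(-m^{0.42}/3+C|n-m|m^{-0.32}-c(n-m)^2m^{-1.01}\bigr)\leq2\exp\bigl(-m^{0.42}/3+Cm^{0.37}\bigr).
\end{equation*}
There are $2m$ other terms, so $|\Phi|\geq e^{F(m)}/2$.

{\it Step 4: The norm of the operator.}
The denominator of $a_j$ has modulus at least $\prod_{i\geq1}(1-2^{-i})>0$. By Lemma~\ref{lem:needle},
\begin{equation*}
|a_j|\leq C^k\bigl(C2^{2k}\exp(m^{0.2})\bigr)^{2k}\leq\exp(Cm^{0.96}).
\end{equation*}
The polynomial $R$ has degree $O(m^{0.98})$, and the moduli of its coefficients add up to at most $\exp(Cm^{0.98})$. By Lemma~\ref{lem:markov}, each of $\partial_1$, $\partial_2$, and $\mathcal E$ has norm at most $Cm^2$ on the polynomials of degree at most $2m$, for the supremum norm on $\Delta$. The first expression in \eqref{eq:Phi} therefore gives
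\begin{equation*}
|\Phi|\leq\exp(Cm^{0.98}\log m)\sup_\Delta|u_0|.
\end{equation*}
Combining this with Step 3 and the second inequality of Lemma~\ref{lem:markov}, we get
\begin{equation*}
\int_\Delta|u_0(y)|\,dy\geq\exp(F(m)-Cm^{0.98}\log m).
\end{equation*}
By \eqref{eq:tail} the same bound holds for $u$, with a larger $C$. Finally, by \eqref{eq:betalower} and Lemma~\ref{lem:densities}, the density of $\beta$ with respect to $dy$ is at least $\exp(-Cm^{0.19})$ on $\Delta$. Since $F(m)=m^{0.99}/100$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
We claim that there is $C'$ such that every finite sum satisfies
\begin{equation}\label{eq:minimal}
\max_n|c_n|\omega_n\leq C'\int\Bigl|\sum_nc_nv_n\Bigr|\,d\beta.
\end{equation}
Suppose not. Then there is a sequence of finite sums for which the maximum equals $1$ and the integral tends to $0$. For all these sums,
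\begin{equation*}
\Bigl|\sum_nc_n(v_n-W_n)\Bigr|\leq C\sum_{n\geq0}(3/4)^n/\omega_n<\infty.
\end{equation*}
So by Lemma~\ref{lem:key} the index at which the maximum is attained stays bounded. Passing to a subsequence, we may assume that this index is a fixed $m$ and that each coefficient converges to a limit $\bar c_n$. Then $|\bar c_n|\leq1/\omega_n$ for all $n$, and $\bar c_m\neq0$.

For each $y\in\Omega$ the sequence $v_n(y)$ decays exponentially, so the sums converge pointwise to $\sum_n\bar c_nv_n$. By Fatou's lemma this function vanishes almost everywhere on $\Omega$. Its restriction to a ray is a convergent power series in $\norm{y}$. Hence on almost every ray all the coefficients of that series vanish. This contradicts $\bar c_m\neq0$ and $v_m>0$, and proves \eqref{eq:minimal}.

By \eqref{eq:minimal}, the map $\sum_jc_jv_j\mapsto c_n$ is a linear functional of norm at most $C'/\omega_n$ on a subspace of $L^1(\beta)$. Extend it by the Hahn--Banach theorem, and let $f_n\in L^\infty(\beta)$ represent the extension.
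\end{proof}

\section{Perturbation of Positive Systems}\label{sec:realize}

This section proves Proposition~\ref{prop:realize}. We embed the planar system among the positive $d\times d$ matrices and add $\mu_0$ to it. Then we modify the resets by means of Theorem~\ref{thm:indep}, and smooth the result.

\begin{proof}[Proof of Proposition~\ref{prop:realize}]
{\it Step 1: Embedding.}
Let $\ell(x)=x_1+\dotsb+x_d$, which equals $\norm{x}$ on $\mathbb{R}^d_+$. Define a linear map $P\colon\mathbb{R}^d\to\mathbb{R}^2$ by $Px=y$, where
\begin{equation*}
y_2=\tfrac23(x_1-a\ell(x)),\qquad y_1=\ell(x)-y_2.
\end{equation*}
For $y\in\mathbb{R}^2$ let $Jy$ be the unique $x$ with $Px=y$ and $x_2=\dotsb=x_d$. Then $J$ is linear and $PJ=I$. Put
\begin{equation*}
H_s=e^{-s}JDP\quad(0\leq s\leq1),\qquad S_y=(Jy)\,[1\ \dotsb\ 1]\quad(y\in\overline\Omega).
\end{equation*}

If $x\in\mathbb{R}^d_+$ is nonzero and $y=Px$, then $y_1+y_2>0$, and the ratio $y_2/(y_1+y_2)$ lies in $I_a=[-2a/3,\,2(1-a)/3]$. Conversely, $Jy$ has positive entries when $y_1+y_2>0$ and the ratio lies in the interior of $I_a$. The matrix $D$ keeps $y_1+y_2$ positive and acts on the ratio by $b\mapsto b/(2-b)$, which maps $I_a$ into its interior. That interior also contains $[0,1/2]$. Hence the matrices $H_s$ and $S_y$ form a compact set of positive matrices. Their column sums lie in $[e^{-2},1+a/3]$.

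The cone $K_a$ is the part of $\mathbb{R}^d_+$ on which $y_2\geq0$. So these matrices leave it invariant, and $P$ maps it into $\mathbb{R}^2_+$. For $x\in K_a$ we have
\begin{equation}\label{eq:contract}
\norm{H_sx}\leq e^{-s}\norm{x},\qquad\norm{S_{y(s,b)}x}=e^{-s}\norm{x}.
\end{equation}
Let $\nu^0\in\mathcal P_d$ give weight $h(s)\,ds$ to $H_s$ and weight $d\beta(y)$ to $S_y$. As in \eqref{eq:eigen},
\begin{equation*}
\int W_n(PAx)\,d\nu^0(A)=\lambda_nW_n(Px).
\end{equation*}
Since $\ell^n\leq W_n\circ P\leq2\ell^n$ on $K_a$, Lemma~\ref{lem:compare} gives
\begin{equation}\label{eq:zn}
\lambda_n\leq\Lambda_n(\mu_0+\nu^0)\leq\lambda_n+C(2/3)^n.
\end{equation}
From here on, constants may depend on $\mu_0$, $a$, and $d$, but not on $n$, $\xi$, or $\eta$.

{\it Step 2: Lyapunov functions for $\mu_0+\nu^0$.}
Fix $n\geq1$. Consider the space of continuous functions on $K_a$ that are homogeneous of degree $n$, with the norm $\sup_{x\neq0}|V(x)|/\ell(x)^n$. On it define the positive operators
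\begin{equation*}
G_n^0V(x)=\int V(H_sx)h(s)\,ds,\qquad G_nV(x)=G_n^0V(x)+\int V(Ax)\,d\mu_0(A).
\end{equation*}
Then $\norm{G_n^0}\leq\lambda_n/4$ and $\norm{G_n-G_n^0}\leq C(2/3)^n$. For $z>\rho(G_n)$ put
\begin{equation*}
\Gamma(z)=\sum_{i\geq0}z^{-i-1}\int(G_n^i\ell^n)(Jy)\,d\beta(y).
\end{equation*}
This function is continuous and strictly decreasing, and it tends to $0$ at infinity. The entries of $Jy$ are bounded below on $\Omega$, so $\norm{XJy}\geq c\norm{X}$ for every nonnegative matrix $X$. This gives
\begin{equation*}
(G_n^i\ell^n)(Jy)\geq c^n\norm{G_n^i}\geq c^n\rho(G_n)^i.
\end{equation*}
Hence $\Gamma(z)\to\infty$ as $z$ decreases to $\rho(G_n)$, and there is a unique $z_n>\rho(G_n)$ with $\Gamma(z_n)=1$.

Define $V_n=\sum_{i\geq0}z_n^{-i}G_n^i\ell^n$. Then $G_nV_n=z_n(V_n-\ell^n)$ and $\int V_n(S_yx)\,d\beta(y)=z_n\ell(x)^n$. Therefore
\begin{equation}\label{eq:Vn}
\int V_n(Ax)\,d(\mu_0+\nu^0)(A)=z_nV_n(x).
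\end{equation}
By Lemma~\ref{lem:compare}, $z_n=\Lambda_n(\mu_0+\nu^0)$. In particular the sequence $(z_n)$ is bounded, by \eqref{eq:zn}.

By \eqref{eq:zn} and the lower bound on $\lambda_n$, we have $\norm{G_n/z_n-G_n^0/\lambda_n}\leq C(3/4)^n$. For large $n$, both operators have norm at most $1/2$. Also $W_n\circ P=\sum_{i\geq0}\lambda_n^{-i}(G_n^0)^i\ell^n$. Comparing the two Neumann series, and enlarging the constants to cover the finitely many remaining $n$, we obtain on $K_a$
\begin{equation}\label{eq:Vbounds}
|V_n-W_n\circ P|\leq C(3/4)^n\ell^n,\qquad\ell^n\leq V_n\leq C_1\ell^n\qquad(n\geq1).
\end{equation}
The function $V_n$ is an integral of $n$th powers of nonnegative linear forms. So $V_n^{1/n}$ is monotone, and it is subadditive by Minkowski's inequality. Consequently, for $x,x'\in K_a$,
\begin{equation}\label{eq:lip}
0\leq V_n(x+x')-V_n(x)\leq C_1n\norm{x'}\,\norm{x+x'}^{n-1}.
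\end{equation}

{\it Step 3: The distributions $\nu_\xi$.}
By \eqref{eq:Vbounds}, Theorem~\ref{thm:indep} applies to $v_0=W_0$ and $v_n=V_n\circ J$ for $n\geq1$. With the functions $f_n$ that it provides, put
\begin{equation*}
f_\xi=c_1\sum_{n\geq1}\xi_n\tau_nf_n.
\end{equation*}
Since $\sum_n\tau_n/\omega_n<\infty$, the series converges uniformly, and we can fix $c_1>0$ so that $|f_\xi|\leq1$ for all $\xi\in\Xi$. Since $v_0$ is constant, $\int f_\xi\,d\beta=0$. So we obtain a probability distribution $\nu_\xi^0$ by giving weight $h(s)\,ds$ to $H_s$ and weight $(1+f_\xi(y))\,d\beta(y)$ to $S_y$. By \eqref{eq:Vn},
\begin{equation}\label{eq:control}
\int V_n(Ax)\,d(\mu_0+\nu_\xi^0)(A)=z_nV_n(x)+c_1\xi_n\tau_n\ell(x)^n.
\end{equation}

Each matrix $A$ drawn from $\nu_\xi^0$ is $H_s$ or $S_{y(s,b)}$ for some $s\in(0,2]$. Let $\nu_\xi$ be the distribution of
\begin{equation*}
A'=A+c_2\exp(-s^{-999})\,U,
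\end{equation*}
where $U$ is independent of $(A,s)$ and $c_2\in(0,1/4]$ is a small constant. It is absolutely continuous, because it is a mixture of absolutely continuous distributions. It is $a$-admissible, it depends continuously on $\xi$ in total variation, and it satisfies the first claim of the proposition.

{\it Step 4: The estimates.}
Take $c_2$ so small that $e^{-s}+c_2\exp(-s^{-999})\leq e^{-s/2}$ on $(0,2]$. By \eqref{eq:contract} and \eqref{eq:lip}, for $x\in K_a$,
\begin{equation*}
0\leq V_n(A'x)-V_n(Ax)\leq C_1c_2\,n\exp\bigl(-s^{-999}-(n-1)s/2\bigr)\ell(x)^n.
\end{equation*}
For every $s>0$ we have $s^{-999}+ns/2\geq n^{0.999}/2$. So the right side is at most an absolute constant times $C_1c_2\tau_n\ell(x)^n$. Decrease $c_2$ so that this is at most $c_1\tau_n\ell(x)^n/4$, and put $c_*=c_1/(4C_1)$.

If $\eta$ is as in the second claim, then \eqref{eq:Vbounds} gives $0\leq\int V_n(Ax)\,d\eta\leq c_1\tau_n\ell(x)^n/4$. Together with \eqref{eq:control}, this shows that $\sigma=\mu_0+\nu_\xi+\eta$ satisfies
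\begin{equation*}
c_1\xi_n\tau_n\ell(x)^n\leq\int V_n(Ax)\,d\sigma(A)-z_nV_n(x)\leq c_1(\xi_n+\tfrac12)\tau_n\ell(x)^n
\end{equation*}
on $K_a$. Since $\ell^n\geq V_n/C_1$, the second claim follows from Lemma~\ref{lem:compare}.

Finally let $\mu_0=0$. Then $z_n=\lambda_n=E[\zeta_0^n]$, $V_n=W_n\circ P$, and $v_n=W_n$. We can take $C_1=2$, and the functions $f_n$ and the constant $c_1$ depend on neither $a$ nor $d$. This proves the third claim.
\end{proof}

\section{Conclusion}

For distributions on compact sets of positive matrices, the spectral radii of the matrices $E[A^{\otimes p}]$ decide the mean stability of every integer order, and they determine the stability under arbitrary switching. We showed that in every dimension $d\geq2$ they do not determine almost sure stability, even among absolutely continuous distributions and even when they coincide with the moments of a bounded scalar random variable. The proof rests on the independence of the homogeneous Lyapunov functions of one planar system. It uses infinitely many modes in an essential way, and the densities it produces are not claimed to be bounded.

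\end{document}
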